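\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb}

\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{theorem}[lemma]{\sc Theorem}
\newtheorem{remark}{\sc Remark}[section]
\newtheorem{definition}{\sc Definition}[section]

\newcommand{\p}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\comm}{\mathcal{C}}
\newcommand{\sys}[4]{\left[\begin{array}{c|c} #1 & #2 \\ \hline #3 & #4 \end{array}\right]}
\newenvironment{proof}{{\it Proof:\ }}{\hfill\rule[-1pt]{5pt}{5pt}\par\medskip}

\title{A Short Analysis of Deadbeat Disturbance Accommodation with Limited Plant Model Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider fully-actuated networks of scalar discrete-time subsystems whose input gains are at least $\epsilon$ in magnitude. Each subcontroller measures its own state and the states that affect it, and is designed from the local model alone. Farokhi, Langbort, and Johansson showed that the dynamic deadbeat strategy has competitive ratio $(2\epsilon^2+1+\sqrt{4\epsilon^2+1})/(2\epsilon^2)$ relative to their design with full model information, and that it is an undominated minimizer of this ratio when the plant graph has no sink. We give a short proof of this theorem. One change of variables removes the disturbance model from both costs, after which the ratio is the largest eigenvalue of a $2\times 2$ matrix. The method also corrects their converse statement on domination: the deadbeat strategy is dominated exactly when some sink has a self-loop.
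\end{abstract}

\section{Introduction}
In a large networked control system, the designer of a local controller often knows only the model of the subsystem at hand. Langbort and Delvenne~\cite{LD} proposed to measure the price of this restriction by the competitive ratio, which compares a design strategy with the full-information design on the worst plant, and to break ties by domination. For static feedback and identity input matrix, they found that the deadbeat strategy is the best one that exchanges no model information, with ratio two. Farokhi, Langbort, and Johansson~\cite{FLJstatic} extended this to input matrices whose singular values are at least $\epsilon$, where the deadbeat ratio is $1+1/\epsilon^2$.

The same three authors then added disturbances with known dynamics and unknown initial value~\cite{FLJ,FLJconf}. Their main theorem concerns fully-actuated scalar subsystems, local model information, and a control graph that contains the plant graph. It says that the dynamic deadbeat strategy has competitive ratio
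\begin{equation}\label{eq:rho}
\rho=\frac{2\epsilon^2+1+\sqrt{4\epsilon^2+1}}{2\epsilon^2},
\end{equation}
and that, if the plant graph has no sink, no strategy has a smaller ratio and no strategy dominates it~\cite[Theorems 3.5, 4.3, and 4.4]{FLJ}.\footnote{Statement numbers, and all comments on~\cite{FLJ}, refer to its arXiv version.} The proof regularizes a singular Riccati equation of order $2n$, applies a matrix lower bound to its solution, passes to the cheap-control limit, and verifies a block matrix inequality by Schur complements. The companion paper~\cite{FLJconf} takes the same route, and we know of no other proof.

In this paper, we prove the theorem without these steps, using three observations. First, the full-information controller and the deadbeat controller are two static gains attached to the same disturbance observer. In terms of the initial error of that observer, neither cost involves the disturbance model. Second, the costs can then be compared one coordinate at a time, and $\rho$ turns out to be the squared norm of a planar shear. The same two-variable inequality supplies the worst-case plants. Third, when the observer starts with no error, the deadbeat controller pays its whole cost at time zero. A competitor that makes the same first move and pays no more must then have the same impulse response. The only outside result that we use is the solution of the ordinary linear quadratic regulator problem.

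Several ingredients are borrowed. Combining state feedback with a disturbance observer is classical~\cite{Johnson}, and this form of the deadbeat controller is noted in~\cite{FLJ}. Also from~\cite{FLJ} are the elementary bound~(\ref{eq:step}), the single-edge test matrices, and the idea of amplifying a local error through an edge that the local designer cannot see. We prove what we need of each.

Two points in~\cite{FLJ} require care. The denominator of the competitive ratio has to be understood as it is used in the proofs there, since its literal definition makes every ratio infinite (Remark~\ref{rem:benchmark}). In addition, the converse claim that every sink causes the deadbeat strategy to be dominated is false. We replace it with the exact condition (Theorem~\ref{thm:sinks}).

Section~\ref{sec:form} sets up the problem, and Section~\ref{sec:prelim} computes the ratio of the deadbeat strategy. Subsection~\ref{sec:nosink} completes the proof of the main theorem. Sinks and general design graphs are treated in Subsection~\ref{sec:sink} and Section~\ref{sec:design}, and Section~\ref{sec:concl} concludes.

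\subsection{Notation}
We write $|x|$ for the Euclidean norm, $e_i$ for the $i$th unit vector, and $\delta_{ij}$ for the Kronecker delta. A matrix $A$ has rows $A_i$ and entries $a_{ij}$. Graphs are directed, have vertex set $\{1,\dots,n\}$, and may have self-loops. A node $i$ is a sink if there is no edge $i\to\ell$ with $\ell\neq i$.

\section{Mathematical Formulation}\label{sec:form}
\subsection{Plant Model}
Fix $\epsilon>0$ and a plant graph $G_\p$ with at least one edge between distinct nodes. (In~\cite{FLJ}, this follows from the absence of isolated nodes.) A plant $P=(A,B,D,x_0,w_0)$ is the system
\begin{equation}\label{eq:plant}
x(k+1)=Ax(k)+B\xi(k),\quad \xi(k)=u(k)+w(k),\quad w(k+1)=Dw(k),
\end{equation}
with control $u$, disturbance $w$, and initial values $x_0,w_0\in\mathbb{R}^n$. Here $a_{ij}=0$ unless $j\to i$ is an edge of $G_\p$, the matrix $B=\mathrm{diag}(b_1,\dots,b_n)$ satisfies $|b_i|\geq\epsilon$, and $D=\mathrm{diag}(d_1,\dots,d_n)$ is any real diagonal matrix. Let $\p$ be the set of these plants. We call $(A,B,D)$ the model of $P$. For a fixed model, we usually specify the initial data by $x_0$ and
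\begin{equation}\label{eq:v}
v=w_0-B^{-1}Dx_0 .
\end{equation}
The pair $(x_0,v)$ ranges over all of $\mathbb{R}^n\times\mathbb{R}^n$.

\subsection{Controller Model}
A controller is a linear system
$$
x_K(k+1)=A_Kx_K(k)+B_Kx(k),\quad u(k)=C_Kx_K(k)+D_Kx(k),\quad x_K(0)=0,
$$
which we identify with its proper rational transfer matrix
$$
K=\sys{A_K}{B_K}{C_K}{D_K}=C_K(zI-A_K)^{-1}B_K+D_K .
$$
Given a control graph $G_\K$, the set $\K$ consists of the controllers with $k_{ij}=0$ unless $j\to i$ is an edge of $G_\K$. Throughout the paper, $G_\K$ contains all self-loops and all edges of $G_\p$.

\subsection{Control Design Methods}
A design strategy $\Gamma$ assigns a controller $\Gamma(A,B,D)\in\K$ to every model. Let $G_\comm$ be a design graph containing all self-loops. The set $\comm$ consists of the strategies whose $i$th row, for each $i$, depends only on the triples $(A_j,b_j,d_j)$ for which $j\to i$ is an edge of $G_\comm$. We call $G_\comm$ totally disconnected if its only edges are the self-loops.

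\subsection{Performance Metric}
With the diagonal weights normalized to the identity as in~\cite{FLJ}, the cost is
$$
J_P(K)=\sum_{k=0}^\infty\left(|x(k)|^2+|\xi(k)|^2\right).
$$
We abbreviate $J_P(\Gamma(A,B,D))$ to $J_P(\Gamma)$. Let $K_C^*$ be the centralized controller with full model information from~\cite{FLJ}, whose construction is recalled in Subsection~\ref{sec:central}.

\begin{definition}\emph{(Competitive Ratio)} Fix any reference cost $J^*:\p\to[0,\infty)$ such that
\begin{equation}\label{eq:benchmark}
J^*(P)\geq J_P(K_C^*),\quad\text{with equality whenever } K_C^*\in\K .
\end{equation}
The competitive ratio of $\Gamma$ is $r_\p(\Gamma)=\sup_{P\in\p}J_P(\Gamma)/J^*(P)$, where $0/0=1$.
\end{definition}

\begin{definition}\emph{(Domination)} A strategy $\Gamma$ dominates $\Gamma'$ if $J_P(\Gamma)\leq J_P(\Gamma')$ for all $P\in\p$, strictly for some $P$. A strategy is undominated if no member of $\comm$ dominates it.
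\end{definition}

\begin{remark}\label{rem:benchmark}
In~\cite{FLJ}, the reference cost is that of an optimal structured controller $K^*(P)$. It is identified with $K_C^*$ when $G_\K$ is complete, and for other control graphs it is evaluated through the two properties in~(\ref{eq:benchmark}); see the proofs of Lemma~3.4 and Theorem~3.5 there. Our results hold for every reference cost with these properties, including $J^*(P)=J_P(K_C^*)$.

One cannot minimize over $\K$ separately for each $(x_0,w_0)$, as a literal reading of Definition~2.1 of~\cite{FLJ} would do, because this reveals $w_0$ to the designer. Take $A=D=0$, $x_0=\delta e_1$, and $w_0=e_1$. The gain $-\delta^{-1}e_1e_1^T$ costs $\delta^2$, while any fixed controller costs at least $|e_1+\delta D_Ke_1|^2$. Letting $\delta\to0$, every strategy would have infinite ratio. Domination does not involve the reference cost.
\end{remark}

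\section{Preliminary Results}\label{sec:prelim}
We use the standard solution of the linear quadratic regulator problem~\cite{Bertsekas}, which applies because $B$ is invertible. Subject to $x(k+1)=Ax(k)+B\xi(k)$ and $x(0)=x$, the minimum of $\sum_k(|x(k)|^2+|\xi(k)|^2)$ over all sequences $\xi$ is $V(x)=x^T\Pi x$. It is attained only by $\xi(k)=Lx(k)$, where
\begin{equation}\label{eq:lqr}
L=-(I+B\Pi B)^{-1}B\Pi A,
\end{equation}
and $\Pi$ is the limit of the iteration $\Pi_0=I$, $\Pi_{k+1}=I+A^T(\Pi_k^{-1}+B^2)^{-1}A$.

Along any trajectory, $A_ix(k)=x_i(k+1)-b_i\xi_i(k)$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:step}
\xi_i(k)^2+x_i(k+1)^2\geq\frac{(A_ix(k))^2}{1+b_i^2},
\end{equation}
with equality for $\xi_i(k)=-b_iA_ix(k)/(1+b_i^2)$. Summing over $i$ at $k=0$ yields
\begin{equation}\label{eq:V}
V(x)\geq|x|^2+\sum_{i=1}^n\frac{(A_ix)^2}{1+b_i^2}.
\end{equation}
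If $A=te_ie_j^T$ with $i\neq j$, then~(\ref{eq:V}) is an equality. Indeed, the input that attains~(\ref{eq:step}) makes $x(1)$ a multiple of $e_i$, so $Ax(1)=0$ and nothing more needs to be paid.

\subsection{Optimal Centralized Control Design Strategy}\label{sec:central}
Both controllers that we need to compare belong to the family
\begin{equation}\label{eq:KF}
K_F=\sys{D}{B^{-1}D(A+BF-D)}{I}{F-B^{-1}D},\qquad F\in\mathbb{R}^{n\times n}.
\end{equation}

\begin{lemma}\label{lem:observer}
Under $K_F$, we have $\xi(0)=Fx_0+v$ and $\xi(k)=Fx(k)$ for $k\geq1$.
\end{lemma}

\begin{proof}
Put $\eta=\xi-Fx=w+x_K-B^{-1}Dx$. This is the error made by $B^{-1}Dx-x_K$ as an estimate of $w$, and $\eta(0)=v$. Since $x(k+1)=(A+BF)x(k)+B\eta(k)$ and $B$ commutes with $D$,
$$
\eta(k+1)=Dw(k)+Dx_K(k)-B^{-1}D^2x(k)-D\eta(k)=0 .
$$
\end{proof}

The controller $K_C^*$ is defined in~\cite[Section 3.1]{FLJ} as follows. Regard $(x,\xi)$ as the state, with $\xi(k+1)=D\xi(k)+\bar u(k)$ for a new input $\bar u$, and let $\bar u=G_1x+G_2\xi$ be the feedback that minimizes the cost. Then
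\begin{equation}\label{eq:KC}
K_C^*=\sys{D}{G_1+DG_2B^{-1}-G_2B^{-1}A}{I}{G_2B^{-1}}.
\end{equation}

\begin{lemma}\label{lem:central}
We have $K_C^*=K_L$ and
\begin{equation}\label{eq:JC}
J_P(K_C^*)=V(x_0)+|v|^2+V(Bv).
\end{equation}
If each row of $A$ has at most one nonzero entry, then $J^*(P)=J_P(K_C^*)$.
\end{lemma}

\begin{proof}
The input $\bar u$ is not penalized and can produce any values $\xi(1),\xi(2),\dots$. The optimal choice is thus $\xi(k+1)=L(Ax(k)+B\xi(k))$, that is, $G_1=LA$ and $G_2=LB-D$. Substituting in~(\ref{eq:KC}) gives $K_L$. By Lemma~\ref{lem:observer},
$$
J_P(K_L)=|x_0|^2+|Lx_0+v|^2+V\big((A+BL)x_0+Bv\big).
$$
This quadratic polynomial in $v$ takes its minimum $V(x_0)$ at $v=0$. Hence it has no linear term, which proves~(\ref{eq:JC}).

If each row of $A$ has at most one nonzero entry, then $A^T\Lambda A$ is diagonal for every diagonal $\Lambda$. So all $\Pi_k$ are diagonal, and so is $\Pi$. By~(\ref{eq:lqr}), $L$ is a diagonal matrix times $A$. Thus $K_L\in\K$, and~(\ref{eq:benchmark}) applies.
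\end{proof}

\subsection{Deadbeat Control Design Strategy}
\begin{definition}
The deadbeat strategy of~\cite{FLJ} is
$$
\Gamma^\Delta(A,B,D)=\sys{D}{-B^{-1}D^2}{I}{-B^{-1}(A+D)},
$$
which is $K_F$ for $F=-B^{-1}A$.
\end{definition}

Its $i$th row is $-b_i^{-1}\big(A_i+\frac{d_iz}{z-d_i}e_i^T\big)$, so $\Gamma^\Delta\in\comm$ for every design graph. Lemma~\ref{lem:observer} gives $x(1)=Bv$ and $x(k)=\xi(k)=0$ for $k\geq2$. Hence
\begin{equation}\label{eq:JD}
J_P(\Gamma^\Delta)=|x_0|^2+|v-B^{-1}Ax_0|^2+|Bv|^2+|B^{-1}ABv|^2 .
\end{equation}
The constant $\rho$ of~(\ref{eq:rho}) enters through the next lemma.

\begin{lemma}\label{lem:shear}
For all real $p$, $q$, and $b$ with $|b|\geq\epsilon$,
$$
\left(q-\frac pb\right)^2+b^2q^2\leq\rho\left(\frac{p^2}{1+b^2}+(1+b^2)q^2\right).
$$
For $b=\epsilon$, equality holds at some $(p,q)\neq(0,0)$.
\end{lemma}

\begin{proof}
With $\alpha=p/\sqrt{1+b^2}$ and $\beta=q\sqrt{1+b^2}$, the inequality reads
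$$
\alpha^2+(\beta-\alpha/b)^2\leq\rho\,(\alpha^2+\beta^2).
$$
The quadratic form on the left has determinant $1$ and trace $2+b^{-2}$. Its largest eigenvalue is therefore the root $\lambda>1$ of $\lambda+\lambda^{-1}=2+b^{-2}$. This root decreases with $|b|$ and equals $\rho$ at $|b|=\epsilon$.
\end{proof}

To describe the first move of a strategy $\Gamma$ on a given model, let $D_\Gamma$ be the feedthrough matrix of $\Gamma(A,B,D)$. By~(\ref{eq:plant}) and~(\ref{eq:v}),
\begin{equation}\label{eq:M}
x(1)=Mx_0+Bv,\qquad\text{where } M=A+D+BD_\Gamma .
\end{equation}
The deadbeat strategy has $M=0$. Agreeing with it in a single entry already costs the factor $\rho$.

\begin{lemma}\label{lem:sharp}
Let $j\to i$ be an edge of $G_\p$ with $j\neq i$. If $\Gamma$ has $m_{ij}=0$ on the model $(te_ie_j^T,\epsilon I,I)$ for every $t>0$, then $r_\p(\Gamma)\geq\rho$.
\end{lemma}

\begin{proof}
Let $(p,q)\neq(0,0)$ give equality in Lemma~\ref{lem:shear} for $b=\epsilon$, and put $c=p^2/(1+\epsilon^2)+(1+\epsilon^2)q^2>0$. Take $x_0=(p/t)e_j$ and $v=qe_i$. Then $x_i(1)=\epsilon q$ by~(\ref{eq:M}), and so $\xi_i(0)=q-p/\epsilon$ by~(\ref{eq:plant}). These two terms give $J_P(\Gamma)\geq\rho c$. Lemma~\ref{lem:central} and the equality case of~(\ref{eq:V}) give $J^*(P)=c+p^2/t^2$. Now let $t\to\infty$.
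\end{proof}

\begin{theorem}\label{thm:ratio}
If $G_\K\supseteq G_\p$ and the reference cost satisfies~(\ref{eq:benchmark}), then $r_\p(\Gamma^\Delta)=\rho$.
\end{theorem}

\begin{proof}
In each coordinate $i$ of~(\ref{eq:JD}), apply Lemma~\ref{lem:shear} with $(p,q)=(A_ix_0,v_i)$ to the two middle terms, and with $(p,q)=(A_iBv,0)$ to the last term. Using~(\ref{eq:V}), (\ref{eq:JC}), and~(\ref{eq:benchmark}), we obtain
\begin{align*}
J_P(\Gamma^\Delta)&\leq\rho\left(|x_0|^2+\sum_i\frac{(A_ix_0)^2}{1+b_i^2}+|v|^2+|Bv|^2+\sum_i\frac{(A_iBv)^2}{1+b_i^2}\right)\\
&\leq\rho\left(V(x_0)+|v|^2+V(Bv)\right)\leq\rho\,J^*(P).
\end{align*}
Lemma~\ref{lem:sharp} gives $r_\p(\Gamma^\Delta)\geq\rho$.
\end{proof}

\section{Plant Graph Influence on Achievable Performance}\label{sec:plant}
We now compare $\Gamma^\Delta$ with the other members of $\comm$. One family of test plants serves for both the competitive ratio and domination.

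\begin{lemma}\label{lem:amplify}
Let $\Gamma\in\comm$, and let $i\to\ell$ be an edge of $G_\p$ such that $\ell\neq i$ and $\ell\to i$ is not an edge of $G_\comm$. Fix an index $j$ and a model, with matrix $M$ as in~(\ref{eq:M}). Let $P_s$ be the plant obtained by replacing $A_\ell$ with $se_i^T$ and taking $x_0=e_j$ and $v=0$. Then
\begin{equation}\label{eq:amplify}
J_{P_s}(\Gamma)\geq\xi_\ell(0)^2+\frac{s^2m_{ij}^2}{1+b_\ell^2},\qquad
J_{P_s}(\Gamma^\Delta)=c+\delta_{ij}\frac{s^2}{b_\ell^2},
\end{equation}
where $\xi$ is the signal produced by $\Gamma$ on $P_s$ and $c$ does not depend on $s$.
\end{lemma}

\begin{proof}
Row $i$ of $\Gamma$ does not depend on $A_\ell$, so $x_i(1)=m_{ij}$ for every $s$. The first claim follows from~(\ref{eq:step}) at node $\ell$ and time $k=1$. The second follows from~(\ref{eq:JD}) with $c=1+\sum_{h\neq\ell}a_{hj}^2/b_h^2$.
\end{proof}

\subsection{Plant Graphs without Sinks}\label{sec:nosink}

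\begin{theorem}\label{thm:min}
Suppose that $G_\p$ has no sink, $G_\comm$ is totally disconnected, $G_\K\supseteq G_\p$, and the reference cost satisfies~(\ref{eq:benchmark}). Then $r_\p(\Gamma)\geq\rho$ for every $\Gamma\in\comm$.
\end{theorem}

\begin{proof}
Since there is no sink, $G_\p$ has edges $j\to i\to\ell$ with $j\neq i$ and $\ell\neq i$, where $j=\ell$ is allowed. We may assume that $r_\p(\Gamma)<\infty$. Fix $t>0$ and apply Lemma~\ref{lem:amplify} to the model $(te_ie_j^T,\epsilon I,I)$. Each row of the state matrix of $P_s$ has at most one nonzero entry, so Lemma~\ref{lem:central} gives
$$
J^*(P_s)=V(e_j)\leq J_{P_s}(\Gamma^\Delta)=c,
$$
where $V$ is computed for $P_s$. Thus $J_{P_s}(\Gamma)$ is bounded in $s$, and~(\ref{eq:amplify}) forces $m_{ij}=0$. Lemma~\ref{lem:sharp} now applies.
\end{proof}

\begin{theorem}\label{thm:undom}
Suppose that $G_\p$ has no sink, $G_\comm$ is totally disconnected, and $G_\K\supseteq G_\p$. If $\Gamma\in\comm$ satisfies $J_P(\Gamma)\leq J_P(\Gamma^\Delta)$ for all $P\in\p$, then $\Gamma=\Gamma^\Delta$. In particular, $\Gamma^\Delta$ is undominated.
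\end{theorem}

\begin{proof}
Every node $i$ has an edge $i\to\ell$ to which Lemma~\ref{lem:amplify} applies. For $j\neq i$, letting $s\to\infty$ in~(\ref{eq:amplify}) gives $m_{ij}=0$. Hence $M$ is diagonal on every model. Next take $j=i$. Since $M$ is also diagonal on the model of $P_s$, we have $x_\ell(1)=0$ there, so $\xi_\ell(0)=-s/b_\ell$. The terms $s^2/b_\ell^2$ in~(\ref{eq:amplify}) cancel, and $s\to\infty$ gives $m_{ii}=0$. Thus $M=0$ on every model.

Now take any model, any $x_0$, and $v=0$. Under $\Gamma$ we have $x(1)=0$, so $\xi(0)=-B^{-1}Ax_0$. By~(\ref{eq:JD}), the cost paid at time zero already equals $J_P(\Gamma^\Delta)$. Therefore $x(k)=\xi(k)=0$ for all $k\geq1$, just as under $\Gamma^\Delta$. Both controllers thus map the input $(x_0,0,0,\dots)$ to the same output $u=\xi-w$. As $x_0$ is arbitrary, they have the same impulse response.
\end{proof}

Theorems~\ref{thm:ratio}, \ref{thm:min}, and~\ref{thm:undom} together are the main theorem of~\cite{FLJ}.

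\begin{remark}
The test plants for the competitive ratio have $D=I$, and the proof of Theorem~\ref{thm:undom} never changes $D$. The three theorems therefore remain true if only constant disturbances are allowed. In that case $\Gamma^\Delta$ is the proportional-integral law $u(k)=-B^{-1}Ax(k)-B^{-1}\sum_{h=0}^kx(h)$ of~\cite[Section 6]{FLJ}.
\end{remark}

\subsection{Plant Graphs with Sinks}\label{sec:sink}
Theorem~4.4 of~\cite{FLJ} also asserts that $\Gamma^\Delta$ is dominated whenever $G_\p$ has a sink. The correct condition involves self-loops.

\begin{theorem}\label{thm:sinks}
Suppose that $G_\comm$ is totally disconnected and $G_\K\supseteq G_\p$. Then $\Gamma^\Delta$ is undominated if and only if no sink of $G_\p$ has a self-loop.
\end{theorem}

\begin{proof}
Assume that no sink has a self-loop, and let $\Gamma\in\comm$ satisfy $J_P(\Gamma)\leq J_P(\Gamma^\Delta)$ for all $P$. Let $i$ be a sink, so that $Ae_i=0$. Fix a model and $x_0$, take $v=te_i$, and put $m=M_ix_0$ and $p=A_ix_0$. Keeping only the terms $\xi_i(0)^2$ and $x_i(1)^2$ for $\Gamma$, and using~(\ref{eq:JD}), we get
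\begin{align*}
J_P(\Gamma)&\geq\big(t+(m-p)/b_i\big)^2+(b_it+m)^2,\\
J_P(\Gamma^\Delta)&=(t-p/b_i)^2+b_i^2t^2+c,
\end{align*}
with $c$ independent of $t$. The difference of the right-hand sides is affine in $t$ with slope $2m(b_i+1/b_i)$. It is never positive, so $m=0$. Hence the rows of $M$ at sinks vanish on every model. The proof of Theorem~\ref{thm:undom} now applies to the remaining rows and gives $\Gamma=\Gamma^\Delta$.

Conversely, let $i$ be a sink with a self-loop. We change only row $i$ of $\Gamma^\Delta$, and only when $(A_i,b_i,d_i)=(e_i^T,\epsilon,0)$. Subsystem $i$ is then decoupled from the others, so it suffices to improve its scalar controller. We drop the index $i$, put $y=\epsilon w_0$ and $\sigma=2+\epsilon^2$, and use the proper controller
$$
\kappa(z)=\frac1\epsilon\left(z-1-\frac{z}{T(z)}\right),\qquad T(z)=1+\tau(z^{-1}+\sigma z^{-2}).
$$
For $\tau=0$ this is the deadbeat controller. The $z$-transform $\hat x$ of the state satisfies $(z-1-\epsilon\kappa)\hat x=zx_0+y$. Thus $\hat x=(x_0+yz^{-1})T$, and the state sequence is
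$$
x_0,\quad y+\tau x_0,\quad \tau(y+\sigma x_0),\quad \tau\sigma y,\quad 0,\quad 0,\ \dots
$$
The cost of the subsystem is $J_\tau=\sum_k\big(x(k)^2+\epsilon^{-2}(x(k+1)-x(k))^2\big)$. Expanding gives
$$
\epsilon^2(J_\tau-J_0)=-2\tau(x_0^2+y^2)+\tau^2Q(x_0,y),
$$
where the quadratic form $Q$ depends only on $\epsilon$. For a sufficiently small $\tau>0$, this is negative for all $(x_0,y)\neq(0,0)$. The modified strategy belongs to $\comm$ and dominates $\Gamma^\Delta$.
\end{proof}

\begin{remark}
The argument in~\cite{FLJ} uses a strategy $\Gamma^\Theta$ that applies a locally optimal gain at each sink, and claims that it never costs more than $\Gamma^\Delta$. For a counterexample, let $n=2$, $\epsilon=1$, $A=e_2e_1^T$, $B=I$, $D=0$, $x_0=e_1$, and $w_0=e_2/2$. Then $\Gamma^\Theta$ is the static gain $-A/2$ and costs $2$, whereas $\Gamma^\Delta$ costs $3/2$. We make no claim about the separate results on $\Gamma^\Theta$ in~\cite[Theorems 4.5 and 4.7]{FLJ}.
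\end{remark}

\section{Design Graph Influence on Achievable Performance}\label{sec:design}
The lower bound needs only one missing piece of model information. The following statement contains Theorems~4.6 and~5.1 of~\cite{FLJ}.

\begin{theorem}
Suppose that $G_\K\supseteq G_\p$ and that the reference cost satisfies~(\ref{eq:benchmark}). If $G_\p$ has edges $j\to i\to\ell$ with $j\neq i$ and $\ell\neq i$, and $\ell\to i$ is not an edge of $G_\comm$, then $r_\p(\Gamma)\geq\rho$ for every $\Gamma\in\comm$.
\end{theorem}

\begin{proof}
These are the only properties of $G_\p$ and $G_\comm$ used in the proof of Theorem~\ref{thm:min}.
\end{proof}

\section{Conclusions}\label{sec:concl}
For fully-actuated scalar subsystems and a control graph that contains the plant graph, writing the costs in terms of the initial observer error reduces the competitive ratio of the deadbeat strategy to an inequality in two variables. One family of test plants then shows that, with local model information and no sinks, the strategy minimizes the ratio and is undominated. It remains undominated in the presence of sinks unless one of them has a self-loop. Finding an undominated minimizer in that last case is not addressed here.

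\end{document}
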